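# Derandomizing Stochastic Sensor Scheduling: Only Normal Sequences Keep the Riccati Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask which deterministic sequences can replace random draws in stochastic sensor scheduling without losing the guarantee of the modified algebraic Riccati equation (MARE). We first show that the worst ratio of a sequence's cost to the MARE bound, over all stable systems, is either one or infinity. We then show that a schedule keeps the guarantee if and only if the visits to each target form a normal sequence in the sense of Borel. This excludes every schedule with bounded revisit times. For schedules generated by backoff timers, the guarantee generically holds for first-order systems and fails for second-order ones. Finally, we show that an exponentially small loss of rate is necessary and sufficient for visiting every target in every $G$ consecutive slots.

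## 1 Introduction

In this paper, we study the step that turns observation probabilities into an actual schedule. Suppose that one camera tracks $N$ independent targets and can look at one of them in each time slot. The method of Li and Elia [1] computes a probability $q_i$ for each target. It also certifies that, under independent draws, the mean error covariance of target $i$ is asymptotically at most the MARE solution $X_i(q_i)$.

Independent draws occasionally neglect a target for a long time. For this reason [1] proposes two deterministic implementations: a periodic sequence of *minimal consecutiveness*, and a system of backoff timers. Both use the probabilities and nothing else about the targets. They are offered there as heuristics. We ask the underlying question: *which schedules built from the probabilities alone inherit the certificate?*

### 1.1 Related Work and Contributions of This Paper

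The MARE bound is due to Sinopoli et al. [2], and stochastic scheduling is developed in [1], [3] and [4].

On the one hand, many results favor regular schedules. Fast periodic switching attains a convex lower bound in continuous time [5]. For a given discrete-time system, periodic schedules approach the optimal cost [6]. Even spacing is beneficial when sensors transmit local estimates [7], and mechanical words arise in the optimal observation of a scalar system [8]. On the other hand, periodic sampling can hide a mode of a system [10], and randomizing the sampling times is a known remedy [11], [12].

These results concern particular systems or particular sampling schemes. To our knowledge, they neither characterize the schedules that are good for all systems nor say whether such a schedule can have bounded gaps. Our characterization resembles that of normal sequences by finite-state gamblers [13], although the proof is different. Our main contributions are:

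1. A schedule keeps the MARE guarantee for all stable systems, even up to a constant factor, if and only if its visit sequences are normal (Theorems 1–3).
2. Second-order single-output systems already force all pair correlations to vanish, while generic timers keep the guarantee for all first-order systems (Theorems 4 and 5).
3. The least loss of rate compatible with revisit time $G$ is $e^{-\Theta(G)}$. The schedule achieving this order also works, in expectation, for unstable systems (Theorems 6 and 7).

### 1.2 Notations and Organization

We write $A'$ for the transpose, $A^\dagger$ for the pseudoinverse, $\preceq$ for the semidefinite order, and $x^+=\max(x,0)$. The left shift on sequences is $\sigma$.

Section 2 formulates the problem and states the dichotomy, which is proved in the Appendix. Section 3 gives the characterization, and Section 4 treats systems of low order. Section 5 constructs schedules with bounded gaps. Section 6 gives examples.

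## 2 Sensor Scheduling Problem Setup

A *plant* is a system
$$x[k+1]=Ax[k]+w[k],\qquad y[k]=Cx[k]+v[k],$$
with independent white Gaussian noises of covariances $Q\succ0$ and $R\succ0$. It is *stable* if $A$ has spectral radius less than one. For $t\in[0,1]$ put
$$g_t(Y)=AYA'+Q-tAYC'(CYC'+R)^{-1}CYA'.$$
Let $\xi[k]\in\{0,1\}$ indicate whether $y[k]$ is received. The Kalman error covariance and its cost are
$$P[k+1]=g_{\xi[k]}(P[k]),\qquad J(\xi)=\limsup_{T\to\infty}\frac1T\sum_{k=1}^T \operatorname{Tr}P[k].$$

We use the following facts from [2].

- The map $g_t$ is monotone and concave on the semidefinite cone.
- If $\xi$ is i.i.d. with mean $p$, then $\mathbb E P[k]\preceq g_p^k(P[0])$.
- For a stable plant, $g_p^k(P[0])$ converges to the unique semidefinite solution $X(p)$ of the MARE $X=g_p(X)$.

Note that $X(0)$ is the error covariance with no measurements.

### 2.1 Problem Formulation: Safe Schedules

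For $N\ge2$ stable plants, the problem solved in [1] is
$$\text{OP}:\qquad \gamma^{opt}=\min_{q_i>0,\ \sum q_i=1}\ \max_i \operatorname{Tr}X_i(q_i).$$
A *schedule* selects one target in each slot, and $\xi_i$ is its sequence of visits to target $i$.

**Definition 1.** A binary sequence $\xi$ is *$p$-safe* if $J(\xi)\le \operatorname{Tr}X(p)$ for every stable plant. It is *$p$-normal* if every word with $j$ ones and $l$ zeros occurs in it with frequency $p^j(1-p)^l$.

A *limit law* of $\xi$ is a weak limit point $\mu$ of $\frac1T\sum_{k<T}\delta_{\sigma^k\xi}$. It is a shift-invariant law of a binary sequence $\omega=(\omega_1,\omega_2,\dots)$. By compactness, $\xi$ is $p$-normal exactly when its only limit law is Bernoulli$(p)$.

### 2.2 Reduction to Finite Experiments

We begin with a standard forgetting property (compare [6]), in the uniform version that we need.

**Lemma 1.** For a stable plant and $P\succeq0$, there are $c<\infty$ and $\theta<1$ such that, for all $m\ge1$ and all $t_1,\dots,t_m\in[0,1]$,
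$$0\preceq g_{t_m}\circ\dots\circ g_{t_1}(P)-g_{t_m}\circ\dots\circ g_{t_1}(0)\preceq c\,\theta^mI .$$
The constants can be chosen locally uniformly in $A$.

**Proof.** Call the two trajectories $P_j$ and $P_j^0$. Since $g_t\preceq g_0$ and $A$ is stable, $Q\preceq P_j^0\preceq P_j\preceq c_0Q$ for $j\ge1$, with $c_0$ locally uniform in $A$. Concavity and $g_t(0)=Q$ give $g_t((1+\delta)Y)\preceq(1+\delta)g_t(Y)-\delta Q$. Hence $P_j\preceq(1+\delta)P_j^0$ implies $P_{j+1}\preceq(1+(1-1/c_0)\delta)P^0_{j+1}$. Iterate this from $j=1$. ∎

Thus $P[k]$ is within $O(\theta^m)$ of a function of the last $m$ bits, and both $J(\xi)$ and $X(p)$ are continuous in $A$. Moreover, if $\xi$ is $p$-normal and $\omega$ is Bernoulli$(p)$, then
$$J(\xi)=\lim_m \mathbb E\operatorname{Tr}g_{\omega_m}\circ\dots\circ g_{\omega_1}(0)\le\operatorname{Tr}X(p).\tag{1}$$

**Definition 2.** An *experiment* consists of a vector $u\sim\mathcal N(0,\Sigma)$ with $\Sigma\succ0$, and matrices $C_1,\dots,C_m$ of full row rank, some possibly empty. Slot $j$ *offers* the noiseless observation $C_ju$. Put
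$$\phi_{t,j}(Y)=Y-tYC_j'(C_jYC_j')^\dagger C_jY,\qquad \Sigma(t_1,\dots,t_m)=\phi_{t_m,m}\circ\dots\circ\phi_{t_1,1}(\Sigma).$$

For binary $\omega$, the *true* covariance $\Sigma(\omega)$ is the covariance of $u$ given the observations in the slots with $\omega_j=1$. The *relaxed* covariance is $\Sigma_p=\Sigma(p,\dots,p)$.

The maps $\phi_{t,j}$ commute with changes of coordinates, with direct sums, and with discarding coordinates that $C_j$ does not involve. Also $\phi_{p,j}(Y)\succeq(1-p)Y$, so for $p<1$ the relaxed recursion stays positive definite and is smooth.

The next two lemmas pass between plants and experiments.

**Lemma 2.** For any plant, any $P\succeq0$ and any $m$, there are an experiment and a matrix $D$ such that $D\Sigma(t_1,\dots,t_m)D'=g_{t_m}\circ\dots\circ g_{t_1}(P)$ for all $t_j\in[0,1]$.

**Proof.** Write $x[0]=P^{1/2}u_0$ with $u_0$ standard Gaussian. Let $u$ collect $u_0$ and all noises before time $m$. Set $C_ju=y[j-1]$ and $Du=x[m]$. Each step leaves the noises not yet used unchanged and uncorrelated with the rest. So the block of the current state evolves by $g_{t_j}$. ∎

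**Lemma 3.** Fix an experiment, a vector $b$, $p<1$ and $\epsilon>0$. There is a stable plant with invertible $A$ such that, for every $\xi$ and every limit law $\mu$ of $\xi$,
$$\operatorname{Tr}X(0)\le b'\Sigma b+\epsilon,\qquad \operatorname{Tr}X(p)\le b'\Sigma_pb+\epsilon,\qquad J(\xi)\ge\int b'\Sigma(\omega)b\,d\mu-\epsilon .$$

**Proof.** We feed independent copies of $u$ into a delay line. The state has $m+1$ blocks, and $A$ moves block $j$ to block $j+1$. For $\tau>0$ take
$$C=[\operatorname{Diag}(C_1,\dots,C_m)\ \ 0],\qquad Q=\operatorname{Diag}(\Sigma,\tau I,\dots,\tau I),\qquad R=\tau I .$$
The map $g_t$ preserves block-diagonal matrices. It sets block 1 to $\Sigma$. If block $j$ is $Y$, it sets block $j+1$ to
$$Y+\tau I-tYC_j'(C_jYC_j'+\tau I)^{-1}C_jY .$$
This expression is monotone in $Y$ and dominates $\phi_{t,j}(Y)$. Starting from $P[0]=0$, the last block of $P[k]$ therefore dominates $\Sigma(\xi[k-m],\dots,\xi[k-1])$ for $k>m$. As $\tau\to0$, the last blocks of $X(p)$ and $X(0)$ tend to $\Sigma_p$ and $\Sigma$, and the other blocks stay bounded.

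Now change coordinates by $W^{1/2}$, where $W=\operatorname{Diag}(0,\dots,0,bb')+\tau I$. This replaces $\operatorname{Tr}P$ by $\operatorname{Tr}(WP)$, so the three bounds hold with $\epsilon/2$ for small $\tau$. Finally, add a small multiple of $I$ to the nilpotent matrix $A$. By Lemma 1, the effect is small uniformly in $\xi$. ∎

We are led to the following condition on a law $\mu$:
$$\int\Sigma(\omega)\,d\mu\preceq\Sigma_p\quad\text{for every experiment.}\tag{2}$$

**Theorem 1.** Let $0<p<1$ and let $\xi$ be any binary sequence.

(a) If every limit law of $\xi$ satisfies (2), then $\xi$ is $p$-safe.

(b) If a limit law $\mu$ violates (2), there is $c>0$ with the following property. For every $\epsilon>0$, some stable plant with invertible $A$ has
$$\operatorname{Tr}X(0)\le1+\epsilon,\qquad \operatorname{Tr}X(p)\le\epsilon,\qquad J(\xi)\ge c-\epsilon .$$
If $\mu$ is ergodic, one can take $c=1$.

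**Proof.** See Appendix. ∎

**Remark 1.** Since $C=0$ gives ratio one, the supremum of $J(\xi)/\operatorname{Tr}X(p)$ over stable plants is either $1$ or $\infty$. When $c=1$, random sampling removes almost all of the uncertainty while $\xi$ removes almost none.

## 3 Characterization of the Safe Schedules

In this section, we show that condition (2) determines $\mu$ when there is no spare rate. The MARE bound is usually not tight, so one might expect it to tolerate weak correlations. However, it is exact for two independent variables observed in separate slots. If the variables are given correlation $r$, the slack in the bound is of order $r^2$, while a correlation in the schedule has an effect of order $r$.

**Theorem 2.** Let $0<p<1$, let $\xi$ be $p$-safe, and let $\mu$ be a limit law of $\xi$. Then $\eta=\mu(\omega_1=1)-p\ge0$, and for every finite set $U$ of slots,
$$0\le(1-p)^{|U|}-\mu(\omega_j=0\text{ for all }j\in U)\le\frac{4\sqrt\eta}{p}.\tag{3}$$

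**Proof.** By Theorem 1, $\mu$ satisfies (2). Let $\delta(U)$ be the middle term of (3), and let $Z_U=\prod_{j\in U}(1-\omega_j)$. Offering one scalar in all slots of $U$ gives $\delta(U)\ge0$. In particular $\eta=\delta(\{j\})\ge0$.

Let $j=\max U$, $V=U\setminus\{j\}$ and $\beta=(1-p)^{|V|}$. Take $u=(u_1,u_2)$ with unit variances and correlation $r\in(0,1)$. Offer $u_1$ in the slots of $V$, offer $u_2$ in slot $j$, and offer nothing elsewhere. Then
$$\Sigma(\omega)=\begin{bmatrix}(1-r^2)Z_V+r^2Z_U&rZ_U\\ rZ_U&(1-r^2)Z_{\{j\}}+r^2Z_U\end{bmatrix}.$$
Just before slot $j$, the relaxed covariance is
$$\begin{bmatrix}\beta&r\beta\\ r\beta&1-r^2+r^2\beta\end{bmatrix}.$$
Slot $j$ lowers its $(1,1)$ entry and multiplies the other entries by $1-p$. Hence $\Delta=\Sigma_p-\int\Sigma(\omega)d\mu$ satisfies
$$\Delta_{11}\le\delta(V)+r^2\beta,\qquad \Delta_{12}=r\delta(U),\qquad \Delta_{22}=(1-r^2)\eta+r^2\delta(U).$$
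Since $\Delta\succeq0$,
$$\delta(U)^2\le\big(\delta(V)+r^2\beta\big)\big(\delta(U)+\eta/r^2\big).$$
For nonnegative numbers, $x^2\le a(x+b)$ implies $x\le a+b$. Therefore $\delta(U)\le\delta(V)+r^2\beta+\eta/r^2$.

If $\eta<\beta$, the infimum over $r$ gives
$$\delta(U)\le\delta(V)+2\sqrt{\eta\beta}.$$
If $\eta\ge\beta$, this also holds, because $\delta(U)\le\beta$. By induction, $\delta(U)\le2\sqrt\eta\sum_{k\ge0}(1-p)^{k/2}\le4\sqrt\eta/p$. ∎

**Corollary 1.** Suppose the zeros of $\xi$ have positive upper density, and $\xi$ contains only $e^{o(m)}$ distinct words of length $m$. Then $\xi$ is not $p$-safe for any $p\in(0,1)$.

**Proof.** Take a limit law with $\mu(\omega_1=0)=2\rho>0$. With probability at least $\rho$, a word of length $m$ has at least $\rho m$ zeros. If $\xi$ were $p$-safe, each such word would have probability at most $(1-p)^{\rho m}$ by (3). There would then be exponentially many words. ∎

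Combining these results gives the characterization.

**Theorem 3.** Let $q$ be a probability vector with $N\ge2$ positive entries. For any schedule, the following statements are equivalent.

1. Each $\xi_i$ is $q_i$-normal.
2. $\max_iJ_i(\xi_i)\le\gamma^{opt}$ for all stable plants for which $q$ is the unique solution of OP.
3. For some $K<\infty$, $\max_iJ_i(\xi_i)\le K\gamma^{opt}$ for all such plants.

**Proof.** $1)\Rightarrow2)$ follows from (1), and $2)\Rightarrow3)$ is trivial.

$3)\Rightarrow1)$. If $A$ is invertible and $C\neq0$, then $\operatorname{Tr}X(p)$ is strictly decreasing. Indeed, for $p'<p$ we have $g_{p'}(X(p))\succeq X(p)$ with a nonzero difference, and further iterates increase to $X(p')$.

Suppose some $\xi_i$ is not $q_i$-safe. Give target $i$ a plant from Theorem 1(b) with $J_i(\xi_i)>\max(K,1)\operatorname{Tr}X_i(q_i)$. Give each other target $j$ a scalar plant with $A=1/2$ and $C=1$, with its noises scaled so that $X_j(q_j)=\operatorname{Tr}X_i(q_i)$. Any other probability vector lowers some coordinate, so $q$ is the unique solution of OP. This contradicts 3).

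Thus each $\xi_i$ is $q_i$-safe, and by Theorem 2 its lower frequency of ones is at least $q_i$. Since $\sum_i\xi_i[k]=1=\sum_iq_i$, its frequency is exactly $q_i$. So $\eta=0$ in (3) for every limit law. By inclusion–exclusion, the probabilities in (3) determine the law, which is therefore Bernoulli$(q_i)$. ∎

**Remark 2.** The schedule here is fixed before the plants, as in the implementations of [1]. There is no conflict with [6], where the periodic schedule depends on the plant.

## 4 Extensions and Special Cases

The plants of Theorem 1(b) have large order and vector outputs. We now consider the smallest orders.

### 4.1 Second-order Systems

**Theorem 4.** Suppose $\xi$ has frequency $q$, and $J(\xi)\le\operatorname{Tr}X(q)$ for all stable second-order single-output plants. Then every limit law satisfies $\mu(\omega_1=\omega_{1+h}=1)=q^2$ for all $h\ge1$.

**Proof.** For $0<\theta<1/2$, $\tau=\pm1$ and small $\rho>0$, take
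$$A=\sqrt\theta\begin{bmatrix}1&1\\0&0\end{bmatrix},\qquad C=[\tau\ \ \ 1-\tau],\qquad Q=I-AA',\qquad R=1/\rho .$$
Start from $I$ and apply $g_{t_0},g_{t_1},\dots$. The iterates are $\operatorname{Diag}(1-d_k,1)$, where $d_0=0$, $0\le d_k\le1$ and
$$d_{k+1}=\theta\Big(d_k+t_k\frac{(1-\tau d_k)^2}{R+CC'-d_k}\Big).$$
Uniformly in $k$ and in the $t_k\in[0,1]$, this gives $d_k=\rho\sum_{h=1}^k\theta^ht_{k-h}+O(\rho^2)$, and then
$$\frac{d_{k+1}}\theta-d_k=(\rho-CC'\rho^2)t_k-2\tau\rho^2\sum_{h=1}^k\theta^ht_kt_{k-h}+O(\rho^3).$$
Average this for $t_k=\xi[k]$ along a subsequence defining $\mu$, and compare with $t_k\equiv q$. With $c_h=\mu(\omega_1=\omega_{1+h}=1)-q^2$, we obtain
$$0\ge J(\xi)-\operatorname{Tr}X(q)\ge\frac{2\tau\theta\rho^2}{1-\theta}\sum_{h\ge1}c_h\theta^h-O(\rho^3).$$
Letting $\rho\to0$ with both signs of $\tau$ shows that the power series vanishes on $(0,1/2)$. So every $c_h$ is zero. ∎

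### 4.2 First-order Systems and Backoff Timers

We model the timers of [1, Section 5.1] as follows. Timer $j$ fires at the times $\psi_j+n/q_j$, $n\ge0$, with arbitrary offsets $\psi_j$. The schedule lists the firings in order. We break ties by a fixed priority, whereas [1] uses small random perturbations.

The next $m$ slots are determined by the order of the next $m$ firings of each timer. That order is fixed by the position of the current offsets relative to $O(m^2)$ hyperplanes in $\mathbb R^N$, so only polynomially many words occur. By Corollary 1, *neither timer schedules nor periodic schedules are safe at any positive rate*. For first-order plants the situation is different.

**Theorem 5.** Suppose $N=2$, or $q_1,\dots,q_N$ are linearly independent over $\mathbb Q$. Then the timer schedule satisfies $J(\xi_i)\le X(q_i)$ for every first-order plant, stable or not, with $C\ne0$ and a positive MARE solution $X(q_i)$.

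**Proof.** Write $q=q_i$. We first compare window counts with binomial ones, by a convexity argument in the tradition of [9] and [7].

The distance in slots from the $n$-th to the $(n+r)$-th visit to $i$ is $T_r=r+\sum_{j\ne i}N_j$, where $N_j$ counts the intervening firings of timer $j$. For large $n$, the count $N_j$ takes at most two adjacent values, and its average over $n$ is $rq_j/q$. It is a step function of $nq_j/q$ modulo one. By Weyl's equidistribution theorem, the $N_j$ are independent in their limiting distribution over $n$. For $N=2$ there is only one of them.

A variable on two adjacent integers minimizes the expectation of every convex function among integer variables with its mean. So we may compare $N_j$ with a negative binomial variable of shape $rq_j/(1-q)$ and success probability $q$. The shapes add up to $r$. Hence $\mathbb Ef(T_r)$ is at most its value for Bernoulli$(q)$ sampling, for every convex $f$.

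Let $S_m$ be the number of visits in a window of $m$ slots. Then $(S_m-r)^+$ counts the visits in the window whose $r$-th successor is also in the window. Its time average is therefore $q\,\mathbb E(m-T_r)^+$, and the same identity holds for Bernoulli sampling. For $0<\theta<1$ and integers $S\ge0$,
$$\theta^S=1-(1-\theta)S+(1-\theta)^2\sum_{r\ge1}\theta^{r-1}(S-r)^+ .$$
Since $S_m$ has average $qm$, we conclude that
$$\text{the time average of }\theta^{S_m}\text{ is at most }(1-q+q\theta)^m.\tag{4}$$

Now normalize $C=1$, write $A=a$ and $X=X(q)$, and set
$$\ell=\frac X{X+R},\qquad\theta=(1-\ell)^2,\qquad b=\frac{\ell^2R}{1-\theta}=\frac{XR}{X+2R},$$
$$\varrho=a^2(1-q+q\theta),\qquad \tilde Q=Q-(1-a^2)b.$$
The MARE reads $X=\varrho X+qa^2\ell^2R+Q$, so $\varrho<1$. It also reads $(1-\varrho)(X-b)=\tilde Q$, so $\tilde Q>0$. The constant gain $\ell$ does no better than the Kalman gain, which gives
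$$P[k+1]-b\le a^2\theta^{\xi_i[k]}(P[k]-b)+\tilde Q .$$
Since $S_m=qm+O(1)$ and $a^2\theta^q\le\varrho$, we have $a^{2m}\theta^{S_m}=O(\varrho^m)$ uniformly over windows. We may thus iterate and average term by term. By (4), $J(\xi_i)\le b+\tilde Q\sum_{m\ge0}\varrho^m=X$. ∎

**Remark 3.** Order one is sharp. Under the same hypothesis, the word $11$ has frequency $q\prod_{j\ne i}(1-q_j/q)^+\le qe^{1-1/q}<q^2$. By Theorem 4, the timers violate the bound on some second-order single-output plant.

## 5 Scheduling Implementation

A normal sequence has arbitrarily long gaps, so bounded gaps must cost some rate. In this section we show that the cost is exponentially small. Put $q_*=\min_iq_i$.

**Algorithm 1** (inputs: $q$ and an integer $L$). Divide time into frames of $n=N+L$ slots. Generate each frame independently, before it begins, as follows.

1. Fill the $n$ slots by independent draws from $q$.
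2. For each $j\le N$, if target $j$ is absent from the last $L$ slots, overwrite slot $j$ with target $j$.

Every target appears in every frame, and hence in every $2n-1$ consecutive slots.

**Theorem 6.** Suppose $\epsilon=Nn^3q_*^{-(N+1)}(1-q_*)^L<1$, and put $p_i=(1-\epsilon)q_i$. For every plant assigned to target $i$, stable or not, Algorithm 1 gives
$$\mathbb EP_i[k]\preceq g_{p_i}^k(P_i[0])\quad\text{for all }k.$$
Moreover, almost surely each $\xi_i$ is $p_i$-safe.

**Proof.** Fix $i$, and write $p=p_i$ and $\lambda=(1-p)^{-1/2}\le q_*^{-1/2}$. In one frame, let $\zeta_j$ indicate that the draw in slot $j$ is $i$. For $j\le N$ with $j\ne i$, let $B_j$ be the event that target $j$ is absent from the last $L$ slots. Let $B_j$ be empty for all other $j$. Target $i$ is observed whenever $\omega_j=\zeta_j(1-1_{B_j})$ equals one.

It suffices to show that
$$\mathbb E\Sigma(\omega)\preceq\Sigma_p\quad\text{for every experiment with $n$ slots.}\tag{5}$$
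Indeed, Lemma 2, padded with empty slots, then gives the bound within a frame. Monotonicity, concavity and the independence of frames extend it to all $k$. Almost surely, every word occurs with its expected frequency. On that single event, Lemma 1 gives $J(\xi_i)\le\operatorname{Tr}X(p)$ for all stable plants.

*Step 1: a fixed-gain estimator.* As in [2], we use the gains of the relaxed recursion. Let $S_1=\Sigma^{1/2}$. Let $\Pi_j$ be the orthogonal projection onto the range of $S_j'C_j'$, and put
$$S_{j+1}=S_j(I-\Pi_j+\lambda^{-1}\Pi_j),\qquad M_j=I-\Pi_j+\lambda(1-\omega_j)\Pi_j .$$
Then $S_{j+1}S_{j+1}'=\phi_{p,j}(S_jS_j')$, so $S_{n+1}S_{n+1}'=\Sigma_p$. With $K_j=S_jS_j'C_j'(C_jS_jS_j'C_j')^{-1}$, we have $(I-\omega_jK_jC_j)S_j=S_{j+1}M_j$. The estimator with gains $K_j$ therefore has error $S_{n+1}M_n\cdots M_1S_1^{-1}u$. Its error covariance dominates $\Sigma(\omega)$. So (5) follows if $\mathbb E|M_1\cdots M_nb|^2\le|b|^2$ for every vector $b$.

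*Step 2: an energy identity.* Put $z_{n+1}=b$, $z_j=M_jz_{j+1}$, $a_j=\mathbb E|\Pi_jz_{j+1}|^2$ and $a=\sum_ja_j$. We have
$$|z_j|^2-|z_{j+1}|^2=\lambda^2(p-\omega_j)|\Pi_jz_{j+1}|^2 .$$
Both $z_{j+1}$ and $B_j$ depend only on draws after slot $j$, so they are jointly independent of $\zeta_j$. Summing gives
$$\mathbb E|z_1|^2-|b|^2=\lambda^2q_i\Big(-\epsilon a+\sum_{j}\mathbb E\big[1_{B_j}|\Pi_jz_{j+1}|^2\big]\Big).\tag{6}$$

*Step 3: the cost of overwriting.* Note that $|(M_k-I)x|\le\lambda|\Pi_kx|$. From $b=z_{j+1}-\sum_{k>j}(M_k-I)z_{k+1}$ and the triangle inequality in $L^2$,
$$|\Pi_jb|\le\lambda\sum_{k\ge j}\sqrt{a_k}\le\lambda\sqrt{na}\qquad\text{for all }j.$$
Now fix $j\le N$ with $j\ne i$, and telescope in the other order:
$$z_{j+1}=b+\sum_{k>j}M_{j+1}\cdots M_{k-1}(M_k-I)b .$$
Given $B_j$, the bits $\omega_k$ with $k>N$ are independent with mean $q_i/(1-q_j)\ge p$. So none of their factors $M_k$ increases the conditional mean square of a vector determined by later slots. There are at most $N-1$ other factors, each of norm at most $\lambda$. Hence
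$$\mathbb E\big[|\Pi_jz_{j+1}|^2\,\big|\,B_j\big]^{1/2}\le\lambda^N\sum_{k\ge j}|\Pi_kb|\le\lambda^{N+1}n^{3/2}\sqrt a .$$
Since $\Pr(B_j)\le(1-q_*)^L$, the sum in (6) is at most $N\lambda^{2N+2}n^3(1-q_*)^La\le\epsilon a$. This proves (5). ∎

**Remark 4.** Theorem 6 cannot be obtained by finding a Bernoulli sequence among the visits. For $N=2$, the runs of visits to each target are bounded, whereas a Bernoulli sequence of any positive rate has arbitrarily long runs.

Let $\epsilon(G)$ be the infimum of the $\epsilon\in[0,1)$ for which some schedule visits every target in every $G$ consecutive slots and makes each $\xi_i$ safe at rate $(1-\epsilon)q_i$.

**Theorem 7.** For fixed $q$ there is a constant $c_q$ such that, for all large $G$,
$$\frac{q_*^2}{64}(1-q_*)^{2G}\le\epsilon(G)\le c_q\,G^3(1-q_*)^{G/2}.$$

**Proof.** The upper bound is Theorem 6 with $n=\lfloor G/2\rfloor$.

For the lower bound, we may assume $\epsilon\le1/2$. Consider a target with $q_i=q_*$, and put $p=(1-\epsilon)q_*\ge q_*/2$. By Theorem 2, every other target $j$ has lower frequency at least $(1-\epsilon)q_j$. So every limit law of $\xi_i$ has $\eta\le\epsilon$. Applying (3) to $G$ consecutive slots gives $(1-q_*)^G\le(1-p)^G\le8\sqrt\epsilon/q_*$. ∎

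## 6 Examples

### 6.1 Example A

Take two copies of the plant
$$A=\begin{bmatrix}0&1\\ \sqrt{0.99}&0\end{bmatrix},\qquad C=[1\ \ 0],\qquad Q=I,\qquad R=1 .$$
OP gives $q=(1/2,1/2)$. The MARE solution is $X(p)=\operatorname{Diag}(x,x-1)$, where
$$x=0.99\Big(x-\frac{px^2}{x+1}\Big)+2.$$
Thus $px^2/(x+1)\le2$, and $\gamma^{opt}<8.7$.

The sequence of minimal consecutiveness alternates between the targets. Each plant consists of two interleaved scalar processes, and alternation never sees one of them. The variance of that process alternates between 200 and 199 in steady state, so $J\ge199$. This is the classical aliasing effect [10]. By Theorem 3, every non-normal schedule loses an arbitrarily large factor on some plant, whether or not it has any periodicity.

Algorithm 1 with $L=30$ has $\epsilon=2^{-11}$. It visits both targets in every 63 consecutive slots, and the inequality for $x$ shows that its cost is still below $8.7$.

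### 6.2 Example B

The hypothesis on $q$ in Theorem 5 cannot simply be dropped. Take $q_1=1/2$ and $q_2=\dots=q_9=1/16$, with equal offsets. Target 1 is visited eight times and then missed eight times. For $A=C=Q=R=1$, its variance after $j$ misses is at least $1+j$. So $J\ge1+36/16=3.25$, while $X(1/2)=1+\sqrt3<2.74$.

## 7 Conclusion

In this paper, we have determined which schedules inherit the MARE guarantee from the probabilities alone. At the optimal rates they are exactly the schedules with normal visit sequences, and every other schedule loses an unbounded factor. Generic timers keep the guarantee for first-order plants but not for second-order ones. Bounded revisit times are possible at an exponentially small loss of rate.

We have not determined the exact exponent in Theorem 7, where the two bounds differ by a factor of four. We also do not know whether single-output plants, or plants of some fixed order, already force normality.

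## 8 Appendix

### A. Proof of Theorem 1

**(a)** Choose a subsequence along which the average cost tends to $J(\xi)$ and the empirical laws tend to some $\mu$. By Lemmas 1 and 2 and condition (2),
$$J(\xi)\le\operatorname{Tr}g_p^m(0)+O(\theta^m).$$
Let $m\to\infty$.

**(b)** We amplify a small violation by composing it along a tree, in the spirit of amplification for Boolean formulas [14]. The residual error at one level serves as the measurement noise at the next.

Choose an experiment with $m$ slots and a vector $b$ with $\int b'\Sigma(\omega)b\,d\mu>b'\Sigma_pb$. Change coordinates so that $\Sigma=I_d$, and put
$$F(\omega)=b'(I-\Sigma(\omega))b\ge0,\qquad F_p=b'(I-\Sigma_p)b .$$
Then $\int F\,d\mu<F_p$. Rescale $b$ and choose $\alpha$ so that $\int F\,d\mu<\alpha<1<F_p$.

*Step 1: one stage.* Let $z\sim\mathcal N(0,1)$ and $w_1,\dots,w_n\sim\mathcal N(0,\pi^{-1}I_d)$ be independent, and let $\gamma>0$. Use $n$ disjoint windows of $m$ slots. In window $t$, offer $C_1u_t,\dots,C_mu_t$, where
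$$u_t=w_t+\sqrt{\gamma/n}\;zb .$$
Let $\omega^{(t)}$ be the pattern in window $t$. The observations there amount to applying the orthogonal projection $I-\Sigma(\omega^{(t)})$ to $u_t$. So the true precision (inverse variance) of $z$ after the stage is
$$1+\gamma\pi\cdot\frac1n\sum_{t=1}^nF(\omega^{(t)}).\tag{7}$$

We claim that its relaxed precision is
$$1+\gamma\pi F_p+O(1/n),\tag{8}$$
uniformly for bounded $\gamma\pi$.

To see this, regard the relaxed matrix before window $t$ as the covariance of the variables. Let $v\le1$ be the variance of $z$ at that point. The vector $w_t$ is still untouched and uncorrelated with $z$. With $a^2=\gamma\pi v/n$, the vector $\tilde u=\sqrt\pi\,u_t$ has covariance $Y=I+a^2bb'$, and
$$\frac z{\sqrt v}=\frac{a\,b'\tilde u}{1+a^2|b|^2}+e,$$
where $e$ is uncorrelated with $\tilde u$.

The relaxed steps of the window do not affect $e$. They send $Y$ to a matrix $\Psi(Y)$, where $\Psi$ is smooth near $I$ and $\Psi(I)=\Sigma_p$. So the new variance of $z$ is
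$$v\Big(1-\frac{a^2\,b'(Y-\Psi(Y))b}{(1+a^2|b|^2)^2}\Big)=v\big(1-a^2F_p+O(a^4)\big).$$
Thus $1/v$ increases by $\gamma\pi F_p/n+O(n^{-2})$ in each window. This proves (8).

*Step 2: the tree.* Take a complete $nd$-ary tree of height $h$, with an independent standard Gaussian at each vertex. Run $h$ stages in succession. In stage $l$, every vertex of height $l$ plays the role of $z$, and its $nd$ children form $w_1,\dots,w_n$. All vertices of height $l$ use the same slots, with their observations stacked. They have disjoint sets of children, so the stacked matrices have full row rank. Use $\gamma=1$ in the stages $l<h$, and $\gamma=\epsilon(1-\alpha)$ in stage $h$.

Disjoint subtrees are independent and are treated identically. After stage $l$, the vertices of height $l$ are therefore uncorrelated and have a common precision $\pi_l$, in both the true and the relaxed recursion. So (7) and (8) apply at stage $l$ with $\pi=\pi_{l-1}$, starting from $\pi_0=1$.

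Fix $h$ with $\epsilon(1-\alpha)F_p^h>1/\epsilon$. By (8), the relaxed variance of the root is less than $\epsilon$ for all large $n$.

Let $E_n$ be the event that the average of $F$ in (7) is at most $\alpha$ in all $h$ stages. On $E_n$, the true precisions satisfy $\pi_l\le1+\alpha\pi_{l-1}$ for $l<h$. Hence $\pi_{h-1}\le1/(1-\alpha)$ and $\pi_h\le1+\epsilon$.

*Step 3: placing the windows.* Take $n=mk$. Let each stage consist of $m$ groups of $k$ adjacent windows, with one empty slot after each group. The length of a stage is a multiple of $m$. The windows of group $r=0,\dots,m-1$ have offsets congruent to $r$ modulo $m$.

By the ergodic theorem, $\frac1k\sum_{t<k}F\circ\sigma^{r+tm}$ converges in $L^1(\mu)$ to a $\sigma^m$-invariant function $F_r^*$. Shifts by multiples of $m$ preserve both $\mu$ and $F_r^*$. Hence all $h$ stage averages converge in $L^1(\mu)$ to the same function $F^*=\frac1m\sum_rF_r^*$, which is the ergodic average of $F$ under $\sigma$.

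Since $\int F^*d\mu=\int F\,d\mu<\alpha$, the number $c=\mu(F^*<\alpha)$ is positive. It does not depend on $\epsilon$, and it equals one if $\mu$ is ergodic. Moreover, $\liminf_n\mu(E_n)\ge c$.

For large $n$, the root thus has prior variance $1$, relaxed variance below $\epsilon$, and mean true variance at least $(c-\epsilon)/(1+\epsilon)$. Apply Lemma 3 to the root coordinate and rename $\epsilon$. ∎
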